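\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{df}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}{\par\noindent PROOF.\ }{\hfill$\Box$\par\medskip}

\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\A}{\mathcal A}
\newcommand{\ALCHIQ}{\ensuremath{\mathcal{ALCHIQ}}}
\newcommand{\ALCHI}{\ensuremath{\mathcal{ALCHI}}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\wf}{\models_{\mathrm{wf}}}
\newcommand{\p}[1]{\mathit{#1}}

\begin{document}

\title{Hybrid Rules without Safeness:\\
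A Decidability Dichotomy for \ALCHIQ\ Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recursive rules on top of an ontology are usually kept decidable by applying
them to named individuals only, at the price of losing first-order
consequences. We determine for which \ALCHIQ\ ontologies this price has to be
paid. The rules are function-free and use ontology predicates only in their
bodies. They have access to all roles and to any chosen set of class names.

For each such ontology (TBox and ABox), first-order entailment with
negation-free rules is decidable if the ontology has a \emph{finite basis}, a
variant of a finite set of finite universal models. Otherwise it is
r.e.-complete. One can decide which case holds. In the first case, under the
unique name assumption, finitely many new constants and one ground axiom make
the well-founded semantics of Drabent and Ma\l uszy\'nski agree with
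first-order logic on all negation-free programs, and it remains decidable with
negation. For \ALCHI\ TBoxes with a varying ABox we obtain a decidable
dichotomy between data complexity in coNP and undecidability for some ABox.
The criterion fails for transitive roles. Nominals are not treated.
\end{abstract}

\section{Introduction}

This paper determines over which \ALCHIQ\ ontologies recursive rules can be
both decidable and faithful to first-order logic (FOL). The question comes
from the hybrid programs of Drabent and Ma\l uszy\'nski \cite{DM}.

A hybrid program is a pair $(P,\T)$, where $\T$ is an external first-order
theory and $P$ is a set of rules whose bodies may refer to $\T$. Its semantics
is obtained by grounding $P$ over the Herbrand universe and taking a
well-founded model for each model of $\T$. Two remarks in \cite{DM} compare
this semantics with FOL. For rules without negation it is sound for logical
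consequence from $P\cup\T$, but it misses consequences that depend on unnamed
individuals \cite[Section~3.2]{DM}. On the other hand, it is decidable for
Datalog rules over decidable constraints, whereas logical consequence in
general is not \cite[Section~5]{DM}. DL-safeness \cite{MSS} and its variants
\cite{Ros} make a similar compromise by restricting the syntax of rules.

The compromise is justified by undecidability results for whole ontology
languages \cite{LR,HP}. In the setting of \cite{DM}, however, the theory is
given in advance and many applications write rules on top of it. So one should
fix $\T$ and ask whether \emph{this} theory needs the compromise. If it does
not, one should ask whether a finite Herbrand universe is still enough, or
whether some more powerful method is required.

We answer both questions for ontologies in the description logic \ALCHIQ,
which has Boolean connectives, role inclusions, inverse roles and qualified
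number restrictions. Rules are function-free, their heads do not contain
ontology predicates, and their bodies have access to all roles. A
\emph{finite basis} of $\T$ is a finite set of finite structures, each
receiving a homomorphism from a model of $\T$, such that every model of $\T$
receives a homomorphism from one of them.
\begin{itemize}
\item Logical consequence from $P\cup\T$, for arbitrary negation-free $P$, is
decidable if and only if $\T$ has a finite basis. Otherwise it is
r.e.-complete. The criterion is decidable (Theorem~\ref{th.main}).
\item If $\T$ has a finite basis and unique names, then the semantics of
\cite{DM} over a suitable finite Herbrand universe agrees with FOL on all
negation-free programs (Theorem~\ref{th.wf}). Thus, with unique names, if
any semantics of hybrid rules over $\T$ is decidable and faithful, then this
one is.
\item For an \ALCHI\ TBox, either every negation-free program has data
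complexity in coNP and every ABox gives a decidable problem, or a single ABox
gives undecidability. One can decide which (Theorem~\ref{th.tbox}).
\end{itemize}

That a finite basis gives decidability is easy. The work lies in proving
undecidability for \emph{every} other ontology. If the ontology just asserts an
infinite directed chain, the chain can serve as a counter. In general there
are three obstacles. Rules cannot test that two individuals differ, so a walk
through a model may turn back unnoticed. What prevents a model from folding
may be an infinite part of it, which no finite derivation can inspect. Finally,
the rules must work in all models, and these may have little in common.

We first find a regular infinite structure $M$ that is minimal in the
homomorphism order and has no endomorphism except the identity. We then show
that these two properties, at depth $d$, are witnessed within depth $O(d)$.
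This allows a program to extend its own knowledge. Having identified the nodes
of $M$ up to depth $d$, it uses tuples of them as clocks and addresses, and
with these identifies the nodes of depth $d+1$. In a model where this process
stops, the nodes identified so far suffice to find a pattern that does not
occur in $M$.

Section~\ref{sec.prel} gives definitions and examples. Section~\ref{sec.min}
constructs $M$. Section~\ref{sec.prog} presents the program and proves its
soundness and completeness. The main theorems are in Section~\ref{sec.dec},
which is followed by related work and conclusions. Two proofs specific to
description logics are given in the Appendix.

\section{Preliminaries}\label{sec.prel}

\subsection{Hybrid rules and their two semantics}

Let $\F$ be a finite nonempty set of constants. There are no other function
symbols. An {\bf external theory} $\T$ is a finite set of first-order sentences
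over $\F$, equality, and finitely many unary and binary predicates. A subset
$\Sigma$ of these predicates is {\bf visible} to the rules. A {\bf hybrid rule}
has the form
\[ H\gets C,L_1,\ldots,L_n, \]
where the constraint $C$ is a conjunction of $\Sigma$-atoms, and the atom $H$
and the literals $L_i$ are built with \emph{rule predicates}. These have any
arity and do not belong to the language of $\T$. A {\bf program} is a finite
set of hybrid rules. It is {\bf positive} if it has no negative literals, and
{\bf safe} if each variable of each rule occurs in a positive $L_i$.

For a model $M_0$ of $\T$, let $P/M_0$ consist of those ground instances of the
rules of $P$ whose constraint holds in $M_0$, with the constraint erased.
Following \cite{DM}, we write $(P,\T)\wf L$ if the ground rule literal $L$ is
true in the well-founded model \cite{VRS} of $P/M_0$ for every model $M_0$.

A positive program is also a set of first-order implications. Our subject is
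the set
\[ \Ent(\T)=\{\,(P,G)\mid P\text{ positive},\ G\text{ a ground rule atom},\
P\cup\T\models G\,\}. \]
It is recursively enumerable (r.e.), by the completeness theorem of FOL.

A {\bf structure} interprets $\Sigma$ and $\F$. Models of $\T$ are regarded as
structures by forgetting the other predicates. A {\bf homomorphism} preserves
the constants and the $\Sigma$-atoms, and $N\to N'$ means that there is one from
$N$ to $N'$. An \emph{embedding} is an injective map that preserves and reflects
atoms. A positive program $P$ {\bf derives} a fact on $N$ if the fact holds in
the least expansion of $N$ satisfying $P$. We use two standard properties
throughout. Homomorphisms send derived facts to derived facts, and
$P\cup\T\models G$ iff $P$ derives $G$ on every model of $\T$.

For a finite structure $B$, represent each element $u$ by a term $X_u$. This is
a constant denoting $u$ if there is one, and a new variable otherwise. Let
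$\diag(B)$ be the conjunction of the atoms true in $B$ and of the equalities
between constants true in $B$. The assignments satisfying $\diag(B)$ in $N$ are
the homomorphisms from $B$ to $N$. We allow equalities $t=a$ with $a\in\F$ in
rule bodies. They abbreviate $\p{eq}(t,a)$, where $\p{eq}$ is a rule predicate
defined by the facts $\p{eq}(a,a)$, $a\in\F$.

\subsection{External theories}

Fix a number $\Delta\ge1$ and an order on $\F$. Consider words $ai_1\ldots i_n$
with $a\in\F$ and $1\le i_j\le\Delta$. The \emph{depth} $|u|$ of such a word $u$
is $n$. Words of depth $0$ are \emph{roots}, and $ui$ is a \emph{child} of $u$.
Two words are {\bf adjacent} if they are equal, or both are roots, or one is a
child of the other.

\begin{df}
A {\bf forest} is a structure whose domain is a set of such words, closed under
taking parents, such that
\begin{itemize}
\item each constant denotes a root, and each root is the least constant
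denoting it,
\item binary atoms relate only adjacent nodes,
\item each non-root node is related to its parent by at least one atom, in
either direction.
\end{itemize}
A {\bf subforest} is an induced substructure that contains all the roots and is
closed under taking parents. By $N_{\le n}$ we denote the subforest of the
nodes of depth at most $n$.
\end{df}

A homomorphism between forests maps adjacent nodes to adjacent nodes. Hence it
does not increase depth, and its image is a subforest. By K\"onig's lemma,
$N\to N'$ iff $N_{\le n}\to N'_{\le n}$ for all $n$.

We code a forest $N$ as a labelling of a fixed infinite tree by a finite
alphabet. An extra top node is labelled by $N_{\le0}$. The label of a word $u$
says that $u$ is absent, or lists the atoms on $u$ and those between $u$ and its
parent. A class of forests is {\bf regular} if its set of codes is definable in
monadic second-order logic (MSO). A single forest is {\bf regular} if its code
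has finitely many distinct subtrees. We use Rabin's theorems \cite{Rab} in the
form presented in \cite{Tho}. The regular classes are, effectively, those
accepted by nondeterministic parity tree automata. Their emptiness is
decidable, and every nonempty regular class contains a regular forest.

A class is {\bf closed} if it contains each forest $N$ such that, for all $n$,
$N_{\le n}=L_{\le n}$ for some member $L$. In this topology the forests form a
compact space, and $\to$ is a closed relation.

\begin{df}
A {\bf quasi-model} of $\T$ is a structure that receives a homomorphism from a
model of $\T$. The theory has the {\bf forest property} if, for some $\Delta$,
there is a closed regular class $\K$ of forests such that each member of $\K$
is a quasi-model, and each model of $\T$ receives a homomorphism from a member
of $\K$.
\end{df}

In \ALCHIQ, a \emph{role} is a binary predicate $r$ or its inverse $r^-$.
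Concepts are built from $\top$ and class names (unary predicates) by $\neg$,
$\sqcap$ and ${\ge}n\,r.C$, and $\exists r.C$ stands for ${\ge}1\,r.C$. An
\emph{ontology} consists of a TBox of concept and role inclusions and an ABox
of assertions about constants, possibly with equalities and inequalities.
\ALCHI\ is the fragment with $n=1$. The next lemma is the usual unravelling
argument (cf.\ \cite{CEO}). Its proof is in the Appendix.

\begin{lemma}\label{l.dl}
Every \ALCHIQ\ ontology whose roles are all visible has the forest property,
and an MSO definition of $\K$ can be computed from the ontology.
\end{lemma}

\subsection{Finite Bases: Introductory Examples}

\begin{df}
A {\bf finite basis} of $\T$ is a finite set of finite quasi-models such that
each model of $\T$ receives a homomorphism from one of them.
\end{df}

\begin{lemma}\label{l.basis}
1. If each model of $\T$ receives a homomorphism from a member of a set of
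finite quasi-models, then the set contains a finite basis. Hence $\T$ has a
finite basis iff each of its models has a finite substructure that is a
quasi-model.

2. Given a finite basis, $(P,G)\in\Ent(\T)$ iff $P$ derives $G$ on each member
of the basis.
\end{lemma}

\begin{pf}
1. Each model satisfies the existential closure of $\diag(B)$ for some $B$ in
the set. By compactness of FOL, finitely many $B$ suffice. For the second
statement notice also that a homomorphic image of a quasi-model is a
quasi-model.

2. An atom derived on all models is derived on all quasi-models. An atom
derived on all members of the basis is derived on all models.
\end{pf}

\begin{example}
Let $\T=\{(\exists r.A)(a)\}$ and $P=\{\,p\gets r(a,x),A(x)\,\}$. Then
$P\cup\T\models p$, but $(P,\T)\wf p$ fails, as the witness need not be named.
There is a basis consisting of one two-element structure. Giving a name to its
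second element removes the discrepancy.
\end{example}

\begin{example}\label{ex.chain}
The ontology $\{A(a),\ A\sqsubseteq\exists r.A\}$ has no finite basis, since no
finite part of the infinite directed chain is a quasi-model. If we add
$r\sqsubseteq r^-$, a single edge is a basis. If we further add
$A\sqsubseteq A_1\sqcup A_2$, with $A_1,A_2$ visible, the four ways of colouring
this edge form a basis.
\end{example}

\begin{example}
Take $A_0(a)$, $r\sqsubseteq r^-$ and $A_i\sqsubseteq\exists r.A_{i+1}$, with
indices modulo $3$. The undirected path coloured $0,1,2,0,1,2,\ldots$ is a model
that maps to every model. If all class names are visible, it cannot be folded
and there is no finite basis. If $A_0$ is the only visible class name, the path
folds onto its first four nodes, which form a basis.
\end{example}

\section{Minimal forests}\label{sec.min}

In this section and the next, $\T$ has the forest property, witnessed by $\K$.

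\subsection{Homomorphisms from a regular class}\label{sec.game}

Let $\LL$ be a regular class. Take a parity automaton for it in which the state
at a node determines the label of that node. The following game is played on a
forest $N$ by Builder and Opponent.

A position $(q,u)$ means that a node in state $q$ has been mapped to $u\in N$.
Builder chooses a transition from $q$. For each child that the transition marks
as present, with state $q'$ say, she chooses a node $v$ adjacent to $u$ such that
the atoms in the label of the child hold of $u,v$. The states of the absent
children must accept the tree of absent nodes. Opponent selects one of the
resulting positions $(q',v)$. In the opening move Builder chooses an initial
state and a transition such that the roots map homomorphically to $N$, and
Opponent selects a root. A player who cannot move loses, and Builder wins the
infinite plays satisfying the parity condition.

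A winning strategy of Builder unfolds into a forest $L$, an accepting run on
it, and a homomorphism $L\to N$. Conversely, such a triple gives a winning
strategy.

Call a homomorphism $h$ between forests {\bf defective} if it is not an embedding
on the roots, or there is a node $u$ such that $h$ is not an embedding on the
set consisting of $u$ and its children, or $h$ maps a child of some $u$ to a
node that is not a child of $h(u)$. By induction on depth, a non-defective
homomorphism is an embedding. An isomorphism preserves depth, so it is not
defective.

\begin{lemma}\label{l.reg}
Let $\LL$ be regular. The forests that receive a homomorphism from a member of
$\LL$ form a regular class, and so do those that receive a defective one.
Definitions of both classes can be computed.
\end{lemma}

\begin{pf}
The arena consists of a fixed number of copies of $N$, with moves definable in
MSO. The winning region of a parity game with a fixed number of priorities is
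definable in MSO \cite{Wal}. This gives the first claim. Any defect shows in a
single move of Builder. For the second claim, give her a token. She hands it to
one of the resulting positions at each move, until she makes a move showing a
defect. She loses if she can neither hand it on nor show a defect, or if the
token stays in the play forever. This is again a parity game of the same kind.
\end{pf}

\subsection{Existence and regularity}

Let $\Q$ be the class of forests that are quasi-models. These are the forests
that receive a homomorphism from a member of $\K$. So $\Q$ is regular, and it is
closed because it is a projection of a compact set. Let $\I$ consist of the
members of $\Q$ that have no proper subforest in $\Q$. Let $\M$ consist of the
members of $\I$ that receive no defective homomorphism from a member of $\I$.
We call the members of $\M$ {\bf minimal forests}.

\begin{lemma}\label{l.min}
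1. The class $\M$ is regular, effectively in $\K$.

2. Each member of $\Q$ receives a homomorphism from a member of $\M$.

3. If $M\in\M$, $N\in\Q$ and $N\to M$, then $M\to N$.

4. The only endomorphism of a forest $M\in\M$ is the identity.
\end{lemma}

\begin{pf}
1. MSO can quantify over subforests, so $\I$ is regular. Apply
Lemma~\ref{l.reg}.

For the other parts we make two observations. First, each $N\in\Q$ has a
subforest in $\I$. This follows from Zorn's lemma: as $\Q$ is closed, it
contains the intersection of any chain of subforests of $N$ lying in $\Q$.
Second, a homomorphism from a member of $\Q$ to a member of $\I$ is surjective,
since its image is a subforest in $\Q$. So each homomorphism from a member of
$\I$ to a member of $\M$ is an isomorphism.

2. The sets $\{N'\in\Q\mid N'\to N\}$, for $N\in\Q$, are closed and nonempty.
By compactness each chain in $(\Q,\to)$ has a lower bound. Hence below any
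member of $\Q$ there is an $N\in\Q$ such that $N'\to N$ implies $N\to N'$, for
all $N'\in\Q$. Passing to a subforest, we may assume $N\in\I$.

We show $N\in\M$. Let $h\colon N'\to N$ with $N'\in\I$. Take
$h'\colon N\to N'$ and put $f=h'\circ h$. As $f$ maps each finite set
$N'_{\le n}$ into itself, the powers $f^{j!}$ are eventually constant and
idempotent on that set. Their limit is an idempotent endomorphism of $N'$. It
is surjective, so it is the identity. Thus any two nodes of $N'$ are fixed by a
common positive power of $f$. Therefore $h$ is injective and reflects atoms.
Being surjective, it is an isomorphism, and so it is not defective.

3. A subforest of $N$ lying in $\I$ is mapped isomorphically onto $M$.

4. An endomorphism $f$ of $M$ is an automorphism. Suppose it moves a node, and
let $u$ be such a node of least depth. Then $u$ is not a root and $f(u)$ is a
sibling of $u$. The map that equals $f$ on $u$ and its descendants, and is the
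identity elsewhere, is an endomorphism whose image omits $u$. This contradicts
surjectivity.
\end{pf}

\subsection{Extending finite homomorphisms}

Parts 3 and 4 of Lemma~\ref{l.min} concern infinite homomorphisms. Compactness
would give finite versions with no useful bound. We need a linear bound.

\begin{lemma}[Extension]\label{l.ext}
Let $\LL$ be a closed regular class and $M$ a regular forest. There is an
integer $c\ge1$ with the following property. For each $L\in\LL$, each $d\ge1$
and each homomorphism $h\colon L_{\le cd}\to M$, there are an $L'\in\LL$ with
$L'_{\le d}=L_{\le d}$ and a homomorphism $L'\to M$ that agrees with $h$ on
$L_{\le d}$.
\end{lemma}

\begin{pf}
Remove from the automaton for $\LL$ the states that accept no tree, and drop
the parity condition. Any run of the new automaton, cut at any depth, can be
completed to an accepting run of the old one. As $\LL$ is closed, the new
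automaton still accepts $\LL$.

Consider the game of Section~\ref{sec.game} for this automaton on $M$. Let
$W_0(u)$ be the set of all states. Let $W_{n+1}(u)$ be the set of those $q$ for
which Builder has a move at $(q,u)$ with $q'\in W_n(v)$ for all resulting
positions $(q',v)$. The sets decrease. Each position has finitely many moves,
so their intersection $W_\infty$ is the greatest fixed point of the recursion,
and Builder wins from $(q,u)$ when $q\in W_\infty(u)$. Let $R(u)$ be the least
$n$ with $W_n(u)=W_\infty(u)$. We claim that $R(u)\le c_0(|u|+1)$ for some
constant $c_0$.

Let $v$ be a child of $u$, and let $S$ consist of $v$ and its descendants.
Define $V_n$ on $S$ by the same recursion, starting from the set of all states,
but with the value at $u$ frozen to $W_\infty(u)$. This makes sense because $u$
is the only node outside $S$ adjacent to a node of $S$. By induction on $n$,
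\[ W_\infty\subseteq W_{R(u)+n}\subseteq V_n\qquad\text{on }S. \]
Let $V_\infty=\bigcap_n V_n$. The assignment equal to $V_\infty$ on $S$ and to
$W_\infty$ elsewhere is contained in its image under the original recursion.
Hence $V_\infty=W_\infty$ on $S$. It follows that $R(v)\le R(u)+n$, where $n$ is
the least number with $V_n(v)=V_\infty(v)$. This $n$ depends only on the
labelled subtree at $v$, the atoms on $u$, and the set $W_\infty(u)$. As $M$ is
regular, there are finitely many possibilities. There are also finitely many
roots, and the claim follows.

Put $c=2c_0+1$, and fix a run on $L$. Let $x\in L$ have depth $d$ and state
$q$. The run and $h$ show that $q\in W_{cd-d}(h(x))$. Since $|h(x)|\le d$, we
have $R(h(x))\le 2c_0d=cd-d$. So $q\in W_\infty(h(x))$. For each such $x$,
replace the part of $L$ below $x$, the run on it and its mapping by the
unfolding of a winning strategy from $(q,h(x))$. This gives $L'$ and the
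required homomorphism.
\end{pf}

\begin{lemma}\label{l.lin}
Let $M\in\M$ be regular. There is an integer $c\ge1$ such that for all $d\ge1$:
\begin{itemize}
\item[(R)] each homomorphism $M_{\le cd}\to M$ is the identity on $M_{\le d}$;
\item[(E)] if $K\in\K$ and $K_{\le cd}\to M$, then $M_{\le d}\to K$.
\end{itemize}
\end{lemma}

\begin{pf}
Apply Lemma~\ref{l.ext} to the closed regular classes $\{M\}$ and $\K$, and take
the larger constant. Then (R) follows from Lemma~\ref{l.min}.4. For (E) we
obtain $K'\in\K$ with $K'_{\le d}=K_{\le d}$ and $K'\to M$. By
Lemma~\ref{l.min}.3, $M\to K'$. So $M_{\le d}\to K'_{\le d}=K_{\le d}$.
\end{pf}

\section{Counting with hybrid rules}\label{sec.prog}

Fix an infinite regular $M\in\M$ and a constant $c$ as in Lemma~\ref{l.lin}. We
construct a positive program $P_M$ which on $M$ derives exactly the child
relation. It also has an atom $\p{escape}$, which is not derived on $M$ but is
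derived on each $K\in\K$ with $M\not\to K$.

\subsection{Sorts and names}

Two non-root nodes of $M$ have the same {\bf sort} if their labelled subtrees
are equal. Each root is a sort of its own. There are finitely many sorts.

We write the nodes adjacent to $u$ as $u\delta$, where $\delta$ is a
{\bf direction}. For a non-root node the directions are $\p{stay}$, $\p{up}$ and
the indices of its children. For a root they are the roots and the indices of
its children. The sort $s$ of $u$ determines:
\begin{itemize}
\item the set $D(s)$ of directions, and the sort $si$ of each child $ui$;
\item the conjunction $\alpha_s(y)$ of the atoms $A(y)$ and $r(y,y)$ true of
$u$, to which we add $y=a$ if $u$ is the root $a$;
\item for $\delta\in D(s)$, the conjunction $\beta_{s,\delta}(y,z)$ of the atoms
$r(y,z)$ and $r(z,y)$ true of the pair $(u,u\delta)$.
\end{itemize}
Choose a representative node $\rho_s$ of each sort $s$, and let $g$ be the
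greatest depth of a representative. Put
\[ d_0=2g+1,\qquad n_0=(c+3)d_0,\qquad k=2c(c+3). \]

Deep nodes can be described by tuples of shallow ones. A tuple
$\bar x=(x_1,\ldots,x_k)$ of nodes, of sorts $s_1,\ldots,s_k$, is a {\bf name} if
there are words $w_2,\ldots,w_k$, possibly empty, with
$x_{j+1}=\rho_{s_j}w_{j+1}$ for $j<k$. It names
\[ [\bar x]=x_1w_2\ldots w_k . \]
By induction on $j$, the word $x_1w_2\ldots w_j$ is a node of sort $s_j$. So
$[\bar x]$ is a node of sort $s_k$.

Let $\ell\ge1$ and $|u|\le k\ell$. The {\bf $\ell$-canonical name} of $u$ is
obtained by cutting $u$ into $k$ pieces $x_1,w_2,\ldots,w_k$ with at most $\ell$
indices each, filling the pieces from left to right. Its components have depth
at most $g+\ell$. The pieces for a child $ui$ arise from those for $u$ by
appending $i$ to the first piece that is not full.

\subsection{The program}

The following relations on $M$ describe what the program checks. Let $u$ have
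sort $s$. We write $u\preceq_0y$ if $\alpha_s(y)$ holds. We write
$u\preceq_{t+1}y$ if $\alpha_s(y)$ holds and for each $\delta\in D(s)$ there is a
node $z$ with $\beta_{s,\delta}(y,z)$ and $u\delta\preceq_tz$.

The table gives the intended meaning of the predicates in $M$. Barred arguments
are $k$-tuples, and it is part of the meaning that they are names.
\[
\begin{array}{ll}
\p{child}_{s,i}(x,y) & x\text{ has sort }s\text{ and }y=xi\\
\p{rep}_s(x) & x=\rho_s\\
\p{desc}_{s,s'}(x) & x\text{ has sort }s'\text{ and is of the form }\rho_sw\\
\p{name}_s(\bar x) & [\bar x]\text{ has sort }s\\
\p{move}_{s,\delta}(\bar x,\bar y) &
   [\bar x]\text{ has sort }s\text{ and }[\bar y]=[\bar x]\delta\\
\p{zero}(\bar x) & [\bar x]\text{ is a root}\\
\p{succ}(\bar x,\bar y) & [\bar y]\text{ is a child of }[\bar x]\\
\p{clock}(\bar x,\bar t) & |[\bar t]|=(c+2)\,|[\bar x]|\\
\p{sim}(\bar x,y,\bar t) & [\bar x]\preceq_{|[\bar t]|}y\\
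\p{is}(\bar x,y) & y=[\bar x]\\
\p{diff}(\bar x,y) & y\ne[\bar x]\\
\p{escape} & \text{false}
\end{array}
\]
The program $P_M$ consists of all instances of the schemes below. In them
$s,s',s_j$ range over sorts, $a,a'$ over the roots of $M$, and $i$ over the
child indices of the sort concerned.

\paragraph{1. Start.} For each node $ui$ of depth at most $d_0$, with $u$ of
sort $s$, and for each sort $s'$:
\[
\p{child}_{s,i}(X_u,X_{ui})\gets\diag(M_{\le n_0}),\qquad
\p{rep}_{s'}(X_{\rho_{s'}})\gets\diag(M_{\le n_0}).
\]

\paragraph{2. Names.}
\begin{align*}
\p{desc}_{s,s}(x)&\gets\p{rep}_s(x)\\
\p{desc}_{s,s'i}(y)&\gets\p{desc}_{s,s'}(x),\ \p{child}_{s',i}(x,y)\\
\p{name}_{s_k}(\bar x)&\gets\p{desc}_{a,s_1}(x_1),\ \p{desc}_{s_1,s_2}(x_2),\
   \ldots,\ \p{desc}_{s_{k-1},s_k}(x_k)\\
\p{move}_{s,i}(\bar v,\bar w)&\gets\p{name}_s(\bar v),\
   \p{child}_{s,i}(x,y),\ \p{rep}_s(z),\ \p{rep}_{si}(z')\tag{$*$}\\
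\p{move}_{si,\p{up}}(\bar y,\bar x)&\gets\p{move}_{s,i}(\bar x,\bar y)\\
\p{move}_{s,\p{stay}}(\bar x,\bar x)&\gets\p{name}_s(\bar x)
   \qquad(s\text{ not a root})\\
\p{move}_{a,a'}(\bar x,\bar y)&\gets\p{name}_a(\bar x),\ \p{name}_{a'}(\bar y)\\
\p{zero}(\bar x)&\gets\p{name}_a(\bar x)\\
\p{succ}(\bar x,\bar y)&\gets\p{move}_{s,i}(\bar x,\bar y)
\end{align*}
Scheme $(*)$ is taken for each $j\le k$, with the $k$-tuples
\[ \bar v=(x_1,\ldots,x_{j-1},x,z,\ldots,z),\qquad
   \bar w=(x_1,\ldots,x_{j-1},y,z',\ldots,z'). \]

\paragraph{3. Identification.}
\begin{align*}
\p{clock}(\bar x,\bar t)&\gets\p{zero}(\bar x),\ \p{zero}(\bar t)\\
\p{clock}(\bar y,\bar t_{c+2})&\gets\p{clock}(\bar x,\bar t_0),\
   \p{succ}(\bar x,\bar y),\
   \textstyle\bigwedge_{j=0}^{c+1}\p{succ}(\bar t_j,\bar t_{j+1})\\
\p{sim}(\bar x,y,\bar t)&\gets\p{name}_s(\bar x),\ \alpha_s(y),\
   \p{zero}(\bar t)\\
\p{sim}(\bar x,y,\bar t')&\gets\p{name}_s(\bar x),\ \alpha_s(y),\
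   \p{succ}(\bar t,\bar t'),\\
 &\qquad\textstyle\bigwedge_{\delta\in D(s)}
   \bigl(\p{move}_{s,\delta}(\bar x,\bar x_\delta),\
   \beta_{s,\delta}(y,z_\delta),\ \p{sim}(\bar x_\delta,z_\delta,\bar t)\bigr)\\
\p{is}(\bar x,y)&\gets\p{clock}(\bar x,\bar t),\ \p{sim}(\bar x,y,\bar t)\\
\p{child}_{s,i}(x,y)&\gets\p{move}_{s,i}(\bar x,\bar y),\
   \p{is}(\bar x,x),\ \p{is}(\bar y,y)
\end{align*}
The last rule feeds newly identified nodes back into group~2.\footnote{To make
each head variable occur in the body, add an atom $\p{el}(y)$ to the rules for
$\p{sim}$, where $\p{el}$ collects the constants and the arguments of
$\Sigma$-atoms. In a forest it holds of every node.}

\paragraph{4. Escape.} Let $\gamma(y)$ range over the atoms $A(y)$ and $r(y,y)$
that are not in $\alpha_s$. Let $\varepsilon(y,z)$ range over the nonempty sets
of atoms $r(y,z)$ and $r(z,y)$, read as conjunctions. Let $B$ range over the
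finitely many forests of depth at most $cn_0$ with $B\not\to M$.
\begin{align*}
\p{diff}(\bar x,y)&\gets\p{name}_s(\bar x),\ \gamma(y)\\
\p{diff}(\bar x,y)&\gets\p{name}_s(\bar x),\ \varepsilon(y,z),\
  \textstyle\bigwedge_{\delta\in D(s),\ \varepsilon\subseteq\beta_{s,\delta}}
  \bigl(\p{move}_{s,\delta}(\bar x,\bar x_\delta),\
  \p{diff}(\bar x_\delta,z)\bigr)\\
\p{escape}&\gets\p{name}_a(\bar x),\ \p{diff}(\bar x,b)
  \qquad(b\in\F\text{ denotes }a\text{ in }M)\\
\p{escape}&\gets\diag(B)
\end{align*}

\subsection{Soundness}

\begin{lemma}[Soundness]\label{l.sound}
Each fact derived by $P_M$ on $M$ is true under its intended meaning. In
particular, $\p{escape}$ is not derived on $M$.
\end{lemma}

\begin{pf}
We check that the intended relations satisfy the rules. For group~1 this
follows from (R), as $n_0\ge cd_0$ and $g\le d_0$. Group~2 follows from the
definition of names. In $(*)$, the pieces after the $j$-th are empty in both
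tuples, so $[\bar w]=[\bar v]i$.

In group~3 only the rule for $\p{is}$ needs an argument. We must show that
$u\preceq_{(c+2)d}y$ implies $y=u$, where $d=|u|$. For a root this is the
equality in $\alpha_u$. Let $d\ge1$. Each node of $M_{\le cd}$ is reached from
$u$ by a unique shortest path of adjacent nodes. Its length is at most
$d+1+cd\le(c+2)d$. Starting with $h(u)=y$, choose the witnesses in the
definition of $\preceq$ along these paths. This defines a map
$h\colon M_{\le cd}\to M$. It preserves unary atoms and loops. It preserves the
atoms between a parent and a child, since they are consecutive on one of the
paths. It fixes each root, so it preserves the constants and the atoms between
roots. Thus $h$ is a homomorphism, and $y=h(u)=u$ by (R).

The first rule for $\p{diff}$ is clearly correct. Suppose the body of the second
is true and $y=[\bar x]$. As $\varepsilon$ is nonempty, $z$ is adjacent to $y$.
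So $z=y\delta$ for some $\delta$ with $\varepsilon\subseteq\beta_{s,\delta}$.
Then $z=[\bar x_\delta]$, which contradicts $\p{diff}(\bar x_\delta,z)$. Finally,
the bodies of the rules for $\p{escape}$ are false.
\end{pf}

\subsection{Completeness}

We first show that the program identifies a fixed fraction of the levels
available to it.

\begin{lemma}\label{l.grow}
Let $n\ge n_0$ and $d=\lfloor n/(c+3)\rfloor$. On $M_{\le n}$ the program $P_M$
derives all true $\p{child}$ facts about nodes of depth at most $d$. It also
derives all true $\p{name}$ and $\p{move}$ facts about the $(d-g)$-canonical
names of nodes of depth at most $c(c+3)(d+1)$.
\end{lemma}

\begin{pf}
We prove both statements with $e$ in place of $d$, by induction on $e$ from
$d_0$ to $d$. Group~1 gives the $\p{rep}$ facts, and the first statement for
$e=d_0$.

The first statement for $e$ implies the second. Indeed, $\ell=e-g$ is at least
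$(e+1)/2$, because $e\ge2g+1$. So $k\ell\ge c(c+3)(e+1)$ and the canonical names
in question exist. Their components lie in $M_{\le e}$, so group~2 derives their
$\p{name}$ facts. The canonical names of a node and of its child have the form
required in $(*)$. The remaining $\p{move}$ facts follow.

Assume both statements for some $e<d$, and write $\bar v$ for the
$\ell$-canonical name of a node $v$. Put $m=(c+3)(e+1)$, so that $m\le n$. As $M$
is infinite and finitely branching, it has an infinite branch
$t_0,t_1,\ldots$, with $|t_j|=j$. By induction on $j$, the fact
$\p{sim}(\bar v,v,\bar t_j)$ is derived whenever $|v|+j\le m$: take
$z_\delta=v\delta$ in the second rule for $\p{sim}$.

Let $|u|\le e+1$ and $j=(c+2)|u|$. Then $|u|+j\le m$, and
$\p{clock}(\bar u,\bar t_j)$ is derived along the path from a root to $u$. Hence
$\p{is}(\bar u,u)$ is derived. The last rule of group~3 now gives the first
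statement for $e+1$.
\end{pf}

\begin{lemma}[Completeness]\label{l.compl}
1. On $M$, the program $P_M$ derives all true $\p{child}$ facts.

2. If $K\in\K$ and $M\not\to K$, then $P_M$ derives $\p{escape}$ on $K$.
\end{lemma}

\begin{pf}
Part 1 follows from Lemma~\ref{l.grow}. For part 2, if $K_{\le cn_0}\not\to M$
then the last scheme of group~4 applies. So assume $K_{\le cn_0}\to M$. Then
$M_{\le n_0}\to K$ by (E). As $M\not\to K$, there is a greatest $n\ge n_0$ for
which a homomorphism $h\colon M_{\le n}\to K$ exists. By (E) again,
\[ K_{\le m}\not\to M,\qquad\text{where } m=c(n+1). \]
Let $d=\lfloor n/(c+3)\rfloor$. Then $m\le c(c+3)(d+1)$. For $u\in M_{\le m}$
let $\hat u$ be the image under $h$ of the $(d-g)$-canonical name of $u$. By
Lemma~\ref{l.grow}, if $u$ has sort $s$ then $\p{name}_s(\hat u)$ is derived on
$K$, and so is $\p{move}_{s,\delta}(\hat u,\widehat{u\delta})$ when
$|u\delta|\le m$.

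For $y\in K_{\le m}$ and $u\in M$, say that $y$ \emph{fits} $u$ if some
atom-preserving map into $M$, defined on $y$ and its descendants in
$K_{\le m}$, sends $y$ to $u$. We claim that if $|u|\le|y|$ and $y$ does not fit
$u$, then $\p{diff}(\hat u,y)$ is derived on $K$. The proof is by induction on
$m-|y|$. If a unary atom or a loop on $y$ fails at $u$, the first rule for
$\p{diff}$ applies. Otherwise $y$ has a child $z\in K_{\le m}$, joined to it by
the set of atoms $\varepsilon$, such that $z$ fits no $u\delta$ with
$\varepsilon\subseteq\beta_{s,\delta}$. (If there were no such child, the maps for
the children could be combined.) As $|u\delta|\le|z|\le m$, the inductive
assumption gives $\p{diff}(\widehat{u\delta},z)$ for all these $\delta$, and the
second rule applies.

We have $K_{\le0}\to M$ but $K_{\le m}\not\to M$. So for some constant $b$, its
value in $K$ does not fit its value $a$ in $M$. Hence $\p{diff}(\hat a,b)$ is
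derived, and then $\p{escape}$.
\end{pf}

\section{Decidability}\label{sec.dec}

\subsection{The dichotomy}

\begin{theorem}[Dichotomy]\label{th.main}
Let $\T$ be an \ALCHIQ\ ontology with all roles visible, or any other external
theory with the forest property.

1. If $\T$ has a finite basis, then $\Ent(\T)$ is decidable.

2. If $\T$ has no finite basis, then $\Ent(\T)$ is r.e.-complete.

3. From the ontology, or from an MSO definition of $\K$, one can decide which
case holds, and in the first case compute a finite basis.
\end{theorem}

\begin{pf}
Part 1 follows from Lemma~\ref{l.basis}.2.

Suppose that all minimal forests are finite. Each model of $\T$ receives a
homomorphism from a member of $\K$, hence by Lemma~\ref{l.min}.2 from a minimal
forest. By Lemma~\ref{l.basis}.1, finitely many minimal forests form a basis.

Suppose now that some minimal forest is infinite. The infinite minimal forests
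form a nonempty regular class, so one of them, $M$, is regular. Let $Z$ be a
deterministic two-counter machine, started at instruction $0$ with both counters
zero. The halting problem for such machines is r.e.-complete \cite{Min}. We
represent a number by any node of that depth. Let $P_Z$ consist of $P_M$ and
the rules
\[
\begin{array}{ll}
\p{next}(x,y)\gets\p{child}_{s,i}(x,y)\qquad & \p{st}_0(a,a)\quad(a\in\F)\\
\p{goal}\gets\p{st}_{\p{halt}}(x,y) & \p{goal}\gets\p{escape},
\end{array}
\]
together with rules for the instructions. If instruction $j$ increments the
first counter and goes to $j'$, we add
\[ \p{st}_{j'}(x',y)\gets\p{st}_j(x,y),\ \p{next}(x,x'). \]
If it goes to $j'$ when the first counter is zero, and otherwise decrements it
and goes to $j''$, we add
\[ \p{st}_{j'}(a,y)\gets\p{st}_j(a,y)\quad(a\in\F),\qquad
   \p{st}_{j''}(x',y)\gets\p{st}_j(x,y),\ \p{next}(x',x). \]
The second counter is treated in the same way.

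Assume that $Z$ does not halt. By Lemma~\ref{l.sound}, if $\p{st}_j(u,v)$ is
derived on $M$ then $Z$ reaches the configuration $(j,|u|,|v|)$. Moreover
$\p{escape}$ is not derived. So $\p{goal}$ is not derived on $M$, and hence not
on a model of $\T$ that maps to $M$. Thus $P_Z\cup\T\not\models\p{goal}$.

Assume that $Z$ halts. By Lemma~\ref{l.compl}.1 its run can be followed along an
infinite branch of $M$. So $\p{goal}$ is derived on $M$, and on each $K\in\K$
with $M\to K$. On the other members of $\K$ it is derived by
Lemma~\ref{l.compl}.2. Hence it is derived on every model, and
$P_Z\cup\T\models\p{goal}$.

So $\Ent(\T)$ is r.e.-complete, and by part 1 there is no finite basis. This
proves part 2. It also shows that a finite basis exists iff $\M$ has no infinite
member, which is decidable by Lemmas \ref{l.dl} and \ref{l.min}.1.

Finally, suppose finitely many minimal forests of depth at most $n$ form a
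basis. Then $K_{\le n}\in\Q$ for all $K\in\K$. This property of $n$ is decidable,
so such an $n$ can be found. The set $\{K_{\le n}\mid K\in\K\}$ is then a finite
basis, and it can be computed by emptiness tests.
\end{pf}

Some assumption on the theory is necessary.

\begin{example}\label{ex.trans}
Add transitivity of $r$ to the first ontology of Example~\ref{ex.chain}. The
structure $(\mathbb N,<,0)$, with $A$ true everywhere, is a model and maps to
every model. No finite part of it is a quasi-model, so there is no finite basis.
Nevertheless $\Ent(\T)$ is decidable. A program derives the same ground atoms on
$(\mathbb N,<,0)$ as on $(\mathbb Q_{\ge0},<,0)$, since they have the same finite
substructures. On the latter, each stage of the least fixed point is a
computable union of order types of tuples, and there are finitely many of these
(cf.\ \cite{KKR}).
\end{example}

\subsection{A faithful well-founded semantics}

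We return to programs with negation. By a \emph{semantics over} $\T$ we mean any
relation between programs and ground rule literals, both with constants from
$\F$. It is {\bf faithful} if its restriction to positive programs and atoms is
$\Ent(\T)$. We assume unique names to avoid the problem of two equalities
\cite[Section~3.3]{DM}.

\begin{theorem}[Faithfulness]\label{th.wf}
Let $\T$ have the forest property and entail $a\ne b$ for all distinct
$a,b\in\F$. The following are equivalent.
\begin{enumerate}
\item Some semantics over $\T$ is faithful and decidable.
\item $\T$ has a finite basis.
\item There is a conservative extension $\T^+$ of $\T$, by finitely many
constants and one ground axiom, such that the semantics $(P,\T^+)\wf L$ is
faithful, is decidable, and agrees with $(P,\T)\wf L$ on safe programs.
\end{enumerate}
In 3, rules are grounded over the old and the new constants.
\end{theorem}

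\begin{pf}
Clearly 3 implies 1, and 1 implies 2 by Theorem~\ref{th.main}. Assume 2. Discard
the members of the basis that map to no model. The others interpret distinct
constants by distinct elements. Name their remaining elements by new constants.
Let $\T^+$ be $\T$ together with the disjunction, over the members $B$, of the
conjunction of the ground atoms true in $B$. Each model of $\T$ expands to a
model of $\T^+$.

For a model $M_0$ of $\T^+$, let $H(M_0)$ be the structure whose elements are the
old and new constants and whose atoms are the ground $\Sigma$-atoms true in
$M_0$. The finite program $P/M_0$ is determined by $P$ and $H(M_0)$. The
structures $H(M_0)$ form a fixed finite set, so the semantics is decidable.

Let $P$ be positive. The atoms true in the well-founded model of $P/M_0$ are
those derived by $P$ on $H(M_0)$. For some member $B$ of the basis we have
\[ B\to H(M_0)\to M_0 . \]
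So an atom derived on all members of the basis is derived on each $H(M_0)$, and
an atom derived on each $H(M_0)$ is derived on each model of $\T$. By
Lemma~\ref{l.basis}.2 the semantics is faithful.

Let $P$ be safe. A ground instance of a rule that contains a new constant has
one in a positive rule literal of its body. So the rule atoms with new
constants form an unfounded set. They are false, and these instances have no
effect on the well-founded model. The reducts of the models of $\T^+$ are exactly
the models of $\T$, so the two semantics agree on $P$.
\end{pf}

\subsection{Varying the data}

Often only the TBox is fixed. Here an ABox is a finite nonempty set of
individuals, which serves as $\F$, with assertions $A(a)$ and $r(a,b)$ over the
class and role names of the TBox.

\begin{theorem}\label{th.tbox}
Let $\OO$ be an \ALCHI\ TBox with all roles visible. Exactly one of the
following holds, and it is decidable which.
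\begin{enumerate}
\item For every ABox $\A$, the ontology $\OO\cup\A$ has a finite basis. For each
fixed positive program $P$, deciding $P\cup\OO\cup\A\models G$ on input $\A,G$ is
in coNP.
\item For some ABox $\A$, the set $\Ent(\OO\cup\A)$ is r.e.-complete.
\end{enumerate}
\end{theorem}

The proof is presented in the Appendix. It summarizes the tree below an
individual by finitely much information, collects all ABoxes into one infinite
ABox defined from a linear order, and applies Ramsey's theorem. It also shows
that in case~1 the depth of the basis is bounded independently of the ABox.

\section{Related Work}

Levy and Rousset \cite{LR} showed that recursive rules over a description logic
are undecidable. They identified constructors that cause this, and gave
decidable cases by restricting the constructors or the rules. Further
undecidability results concern SWRL \cite{HP} and recursive queries under keys
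and foreign keys \cite{CR}. These proofs are free to choose the ontology. In
Theorem~\ref{th.main} the ontology is arbitrary and only the rules can be chosen.
Its negative part applies also to languages that allow ontology predicates in
rule heads. Its positive part does not.

DL-safeness \cite{MSS}, weak safeness \cite{Ros} and the Herbrand semantics of
\cite{DM} obtain decidability by limiting what rules can do with unnamed
individuals. Theorems \ref{th.main} and \ref{th.wf} say for which ontologies
some such limit is unavoidable.

Finite bases are a variant of the universal model sets of Deutsch, Nash and
Remmel \cite{DNR}. We use quasi-models, and homomorphisms need preserve only the
visible predicates. That finite universal models give decidability is well
known, and acyclicity conditions \cite{CHK} are sufficient tests for their
existence. Feller et al.\ \cite{FLOR} derive decidability of entailment from
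countermodels of finite width. In their framework, finite countermodels handle
all universal second-order queries, including Datalog, while finite treewidth
handles the guarded second-order ones. Theorem~\ref{th.main} is a converse for
theories with the forest property: for Datalog, decidability already forces
finiteness. We know of no earlier converse of this kind.

Hernich \cite{Her} showed that the existence of a finite universal model is
decidable for a database with guarded tuple-generating dependencies. Termination
on all databases is decidable for the core chase with linear rules \cite{LMTU}
and for the restricted chase with single-head guarded rules \cite{GMP}. These
results are the closest to Theorem~\ref{th.main}.3 and Theorem~\ref{th.tbox}.
They allow higher arities, but no disjunction. The classification of individual
ontologies was developed by Lutz and Wolter \cite{LW} and continued in
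\cite{HLPW}. It concerns the data complexity of conjunctive queries.

Several of our tools are borrowed. The argument with idempotents in
Lemma~\ref{l.min} is of the kind used for cores of infinite graphs (cf.\
\cite{Bau}). The estimate in Lemma~\ref{l.ext} is a form of the linear bound on
winning times in pushdown reachability games (cf.\ \cite{Cac}). The reduction to
order-invariant solutions in the Appendix follows the treatment of locally
finite constraint satisfaction problems in \cite{KKOT}.

\section{Conclusions}

We studied function-free rules over a fixed external theory, with the
predicates of the theory confined to rule bodies and all roles visible. For
\ALCHIQ\ ontologies the results are:
\begin{itemize}
\item First-order reasoning with unrestricted positive rules is decidable
exactly when the ontology has a finite basis, and this condition is decidable.
\item Under unique names, a decidable and faithful semantics for rules with
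negation exists in exactly the same cases. The well-founded semantics of
\cite{DM}, over an enlarged finite Herbrand universe, is then one.
\end{itemize}
For \ALCHI\ the classification is also effective for TBoxes with varying data.

We have not determined the complexity of the criterion. Our proof does not cover
nominals, hidden roles or guarded theories of higher arity. There a homomorphism
may send a node to infinitely many places, and the compactness arguments of
Section~\ref{sec.min} fail. For transitive roles, Example~\ref{ex.trans} shows
that a different criterion is needed.

\appendix
\section*{Appendix}

\paragraph{Proof of Lemma \ref{l.dl}.}
Let $\mathit{cl}$ be the set of subconcepts of the ontology. Let $\Delta$ be one
plus the sum of the numbers $n$ in the concepts ${\ge}n\,r.C$ of $\mathit{cl}$.
Consider the forests over the full signature that are models. The truth of a
concept at a node depends on a bounded neighbourhood, so they form a closed
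class with a computable MSO definition. Let $\K$ be the class of their
$\Sigma$-reducts. These are forests because all roles are visible. As a
projection, $\K$ is closed and regular.

Given a model $M_0$, we build a forest $K$ and a map $\pi\colon K\to M_0$. The
roots form a copy of the substructure of $M_0$ on the values of the constants.
A root is \emph{linked} to all roots, including itself, and a new node is linked
to its parent. To process a node $u$, choose $n$ witnesses in $M_0$ for each
${\ge}n\,r.C\in\mathit{cl}$ true at $\pi(u)$. For each chosen element that is
not yet the image of a node linked to $u$, create one child of $u$ with that
image, and link it to $u$. Copy the unary atoms of each node, and the binary
atoms of each linked pair, from the images. There are no other atoms.

Then $\pi$ is a homomorphism. For each role $r$ it maps the $r$-neighbours of $u$
injectively to $r$-neighbours of $\pi(u)$, and the image contains the witnesses
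chosen for $r$. By induction on $C\in\mathit{cl}$, the concept $C$ holds at $u$
iff it holds at $\pi(u)$. Role inclusions hold because the atoms of linked pairs
are copied, and the roots satisfy the ABox. So $K$ is a model. \hfill$\Box$

\paragraph{Proof of Theorem \ref{th.tbox}.}
Call $\OO$ \emph{good} if $\OO\cup\A$ has a finite basis for every $\A$. By
Theorem~\ref{th.main}, case 2 holds iff $\OO$ is not good. We show that goodness
is decidable and implies the coNP bound.

\medskip\noindent\emph{Types.}
Let $\mathit{cl}$ be the set of subconcepts of $\OO$. A \emph{type} is a subset
of $\mathit{cl}$ that respects the Boolean connectives and the concept
inclusions. Let $\sqsubseteq^*$ be the reflexive transitive closure of the role
inclusions and their inverses. Write $t\to_rt'$ if, whenever
$r\sqsubseteq^*r'$, each $\exists r'.C\in\mathit{cl}$ with $C\in t'$ belongs to
$t$, and each $\exists (r')^-.C\in\mathit{cl}$ with $C\in t$ belongs to $t'$. We
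read an assertion $r(a,b)$ also as $r^-(b,a)$. An assignment $\theta$ of types to
individuals \emph{respects} $\A$ if $A\in\theta(a)$ for $A(a)\in\A$, and
$\theta(a)\to_r\theta(b)$ for $r(a,b)\in\A$. A \emph{demand} of a type $t$ is a
pair $e=(t,\exists r.C)$ with $\exists r.C\in t$. Its role is $r_e=r$, and a type
$t'$ \emph{meets} it if $C\in t'$ and $t\to_rt'$.

A \emph{tree model} is a model of $\OO$ that is a forest over the full signature
with one root, no loops and $\Delta=|\mathit{cl}|+1$. Take a tree model $N_a$ for
each individual $a$, such that the types of the roots respect $\A$. Form their
disjoint union, and add $r'(a,b)$ whenever $r(a,b)\in\A$ and $r\sqsubseteq^*r'$.
By the definition of $\to_r$ no node changes its type, so this \emph{glued model}
satisfies $\OO\cup\A$. Every model of $\OO\cup\A$ receives a homomorphism from a
glued one, obtained by unravelling at each individual.

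\medskip\noindent\emph{Finite quasi-models.}
A \emph{labelling} $\lambda$ of a glued model or a tree model assigns a set of
types to each node. All but finitely many of the sets must be empty, and each
visible class name in a type of $\lambda(x)$ must hold at $x$. A demand $e$ of a
type in $\lambda(x)$ is \emph{served} if it is met by a type in $\lambda(y)$ for
some $r_e$-neighbour $y$ of $x$.

A finite induced substructure $B$ of a glued model is a quasi-model iff there
are a labelling that is empty outside $B$ and serves all demands, and a $\theta$
respecting $\A$ with $\theta(a)\in\lambda(a)$ for all $a$. Indeed, given a
homomorphism from a model to $B$, label each node by the types of its preimages.
Conversely, start from the pairs $(a,\theta(a))$ and repeatedly create, for each
demand $e$, a child that copies a node and a type serving it. Join the child to
its parent by the roles $r'$ with $r_e\sqsubseteq^*r'$. This gives tree models
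whose gluing maps to $B$.

For a tree model $N$ and a set $E$ of demands, consider the labellings of $N$
that serve all demands, except possibly demands from $E$ at the root. Let
$f_N(E)$ be the union of their root labels. These labellings are closed under
finite unions, so $f_N(E)$ is itself the root label of one of them. The function
$f_N$ is monotone. The \emph{profile} of $N$ is the pair of its root type and
$f_N$. There are finitely many candidate profiles, and having a given profile is
expressible in MSO. So the set of profiles of tree models is computable.

In a glued model write $f_a$ for $f_{N_a}$. Let $E^0_a$ be the set of all
demands. Let $E_a^{j+1}$ be the set of demands $e$ met by a type in $f_b(E_b^j)$,
for some $r(a,b)\in\A$ with $r\sqsubseteq^*r_e$. These sets decrease to limits
$E_a$. Labellings of the trees $N_a$ that witness $f_a(E_a)$ combine into a
labelling that serves all demands. Conversely, let $\lambda$ serve all demands,
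and let $E'_a$ be the set of demands $e$ met in the label of some root that is
an $r_e$-neighbour of $a$. Then $\lambda(a)\subseteq f_a(E'_a)$. By induction
$E'_a\subseteq E^j_a$ for all $j$, so $\lambda(a)\subseteq f_a(E_a)$. By
Lemma~\ref{l.basis}.1 we obtain:
\begin{quote}
$(\dagger)$\quad $\OO$ is good iff for each $\A$ and each glued model of
$\OO\cup\A$ there is a $\theta$ respecting $\A$ with $\theta(a)\in f_a(E_a)$ for
all $a$.
\end{quote}

\noindent\emph{One infinite ABox.}
The individuals of $\A_\infty$ are the tuples $v=(U,t,f,\sigma)$, where $(t,f)$
is a profile, $U$ is a set of class names in $t$, and $\sigma$ maps the demands
to $\{1,2,\ldots\}\cup\{\infty\}$. We assert $A(v)$ for $A\in U$. For a role $r$
and $v'=(U',t',f',\sigma')$, call $(r,v,v')$ \emph{admissible} if for each demand
$e$ with $r\sqsubseteq^*r_e$ and $\sigma(e)<\infty$,
\[ \text{no type in }f'(\{e'\mid\sigma'(e')\ge\sigma(e)\})\text{ meets }e. \]
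We assert $r(v,v')$ if $t\to_rt'$ and both $(r,v,v')$ and $(r^-,v',v)$ are
admissible. A \emph{solution} is a $\theta$ respecting $\A_\infty$ with
$\theta(v)\in f(\sigma^{-1}(\infty))$ for all $v=(U,t,f,\sigma)$. We claim that
$\OO$ is good iff a solution exists.

Suppose a solution exists, and consider a glued model for $\A$. Let $\sigma_a(e)$
be the least $j$ with $e\notin E_a^j$, or $\infty$ if there is none. Then
$\{e\mid\sigma_a(e)\ge j\}=E_a^{j-1}$ and $\sigma_a^{-1}(\infty)=E_a$. Map $a$ to
the tuple formed by the class names asserted of $a$, the profile of $N_a$, and
$\sigma_a$. By the definition of $E_a^j$ this map preserves all assertions.
Composing it with the solution gives the $\theta$ required in $(\dagger)$.

Suppose $\OO$ is good, and let $\A$ be the restriction of $\A_\infty$ to finitely
many individuals. Glue tree models with the profiles these individuals
prescribe. Write $\sigma_v$ for the last component of $v$. By induction on $j$,
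$E_v^j\subseteq\{e\mid\sigma_v(e)>j\}$. For the step, a demand $e\in E_v^{j+1}$
is met by a type in $f_{v'}(\{e'\mid\sigma_{v'}(e')\ge j+1\})$ for some assertion
$r(v,v')$ with $r\sqsubseteq^*r_e$. If $\sigma_v(e)\le j+1$, this contradicts
admissibility, by monotonicity of $f_{v'}$. Hence
$E_v\subseteq\sigma_v^{-1}(\infty)$, and $(\dagger)$ gives a solution on $\A$.
There are finitely many types, so by compactness $\A_\infty$ has a solution.

\medskip\noindent\emph{Deciding whether a solution exists.}
The \emph{pattern} of $(U,t,f,\sigma)$ consists of $U,t,f$, the set
$\sigma^{-1}(\infty)$, and the relative order of the finite values of $\sigma$.
There are finitely many patterns. An individual of a given pattern is determined
by its set of finite values. So, for each pattern, a solution colours the sets
of positive integers of some fixed size. By Ramsey's theorem some infinite set
$H$ is homogeneous for all these colourings. Assertions and the conditions on a
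solution are unchanged when all finite values are transported along the
increasing bijection from $\{1,2,\ldots\}$ to $H$. Hence if there is a solution,
there is one that depends on patterns only. There are finitely many such
candidates. Each condition involves at most two individuals, so it suffices to
check it for finite values up to twice the number of demands. Thus goodness is
decidable.

\medskip\noindent\emph{The coNP bound.}
Define $f^n_N$ as $f_N$, using only labellings that are empty outside
$N_{\le n}$. For each tree model $N'$ there is an $n$ such that every tree model
$N$ agreeing with $N'$ up to depth $n$ has the same root type as $N'$ and
satisfies $f^n_N=f_{N'}$. The tree models form a compact space. So there is a
single $n$ such that for each $N$ some $N'$ has the same root type and satisfies
$f_{N'}(E)\subseteq f^n_N(E)$ for all $E$.

Let $\OO$ be good and let $K$ be glued from trees $N_a$. Apply $(\dagger)$ to the
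model glued from the corresponding trees $N'_a$, obtaining $\theta$ and the sets
$E_a$. Labellings of the trees $N_a$ that witness $f^n_{N_a}(E_a)$ combine into a
labelling of $K$ that serves all demands. It is empty outside $K_{\le n}$ and has
$\theta(a)$ in the label of $a$. So $K_{\le n}$ is a quasi-model. These
truncations therefore form a basis of $\OO\cup\A$, with $n$ independent of $\A$.

To refute $P\cup\OO\cup\A\models G$, guess for each individual the root type and
the depth-$n$ truncation of a tree model, from a fixed finite list. Check that
the types respect $\A$, and that $P$ does not derive $G$ on the resulting
structure. For a fixed $P$ this takes polynomial time. \hfill$\Box$

\begin{thebibliography}{KKOT15}

\bibitem[Bau96]{Bau} B. Bauslaugh. Cores and compactness of infinite directed
graphs. \emph{J. Combin. Theory Ser. B} 68, 1996.

\bibitem[Cac02]{Cac} T. Cachat. Symbolic strategy synthesis for games on
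pushdown graphs. In \emph{Proc. ICALP}, 2002.

\bibitem[CEO14]{CEO} D. Calvanese, T. Eiter, M. Ortiz. Answering regular path
queries in expressive description logics via alternating tree-automata.
\emph{Inf. Comput.} 237, 2014.

\bibitem[CHK$^+$13]{CHK} B. Cuenca Grau, I. Horrocks, M. Kr\"otzsch, C. Kupke,
D. Magka, B. Motik, Z. Wang. Acyclicity notions for existential rules and their
application to query answering in ontologies. \emph{J. Artif. Intell. Res.} 47,
2013.

\bibitem[CR03]{CR} D. Calvanese, R. Rosati. Answering recursive queries under
keys and foreign keys is undecidable. In \emph{Proc. KRDB}, 2003.

\bibitem[DM09]{DM} W. Drabent, J. Ma\l uszy\'nski. Hybrid rules with
well-founded semantics. arXiv:0906.3815, 2009.

\bibitem[DNR08]{DNR} A. Deutsch, A. Nash, J. Remmel. The chase revisited. In
\emph{Proc. PODS}, 2008.

\bibitem[FLOR23]{FLOR} T. Feller, T. S. Lyon, P. Ostropolski-Nalewaja,
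S. Rudolph. Decidability of querying first-order theories via countermodels of
finite width. arXiv:2304.06348, 2023.

\bibitem[GMP19]{GMP} T. Gogacz, J. Marcinkowski, A. Pieris. All-instances
restricted chase termination. arXiv:1901.03897, 2019.

\bibitem[Her12]{Her} A. Hernich. Computing universal models under guarded TGDs.
In \emph{Proc. ICDT}, 2012.

\bibitem[HLPW18]{HLPW} A. Hernich, C. Lutz, F. Papacchini, F. Wolter.
Dichotomies in ontology-mediated querying with the guarded fragment.
arXiv:1804.06894, 2018.

\bibitem[HP04]{HP} I. Horrocks, P. F. Patel-Schneider. A proposal for an OWL
rules language. In \emph{Proc. WWW}, 2004.

\bibitem[KKOT15]{KKOT} B. Klin, E. Kopczy\'nski, J. Ochremiak, S. Toru\'nczyk.
Locally finite constraint satisfaction problems. In \emph{Proc. LICS}, 2015.

\bibitem[KKR95]{KKR} P. C. Kanellakis, G. M. Kuper, P. Z. Revesz. Constraint
query languages. \emph{J. Comput. Syst. Sci.} 51, 1995.

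\bibitem[LMTU18]{LMTU} M. Lecl\`ere, M.-L. Mugnier, M. Thomazo, F. Ulliana. A
single approach to decide chase termination on linear existential rules.
arXiv:1810.02132, 2018.

\bibitem[LR98]{LR} A. Y. Levy, M.-C. Rousset. Combining Horn rules and
description logics in CARIN. \emph{Artif. Intell.} 104, 1998.

\bibitem[LW16]{LW} C. Lutz, F. Wolter. The data complexity of description logic
ontologies. arXiv:1611.02453, 2016.

\bibitem[Min67]{Min} M. Minsky. \emph{Computation: Finite and Infinite
Machines}. Prentice-Hall, 1967.

\bibitem[MSS05]{MSS} B. Motik, U. Sattler, R. Studer. Query answering for OWL-DL
with rules. \emph{J. Web Semantics} 3, 2005.

\bibitem[Rab69]{Rab} M. O. Rabin. Decidability of second-order theories and
automata on infinite trees. \emph{Trans. Amer. Math. Soc.} 141, 1969.

\bibitem[Ros06]{Ros} R. Rosati. DL+log: Tight integration of description logics
and disjunctive Datalog. In \emph{Proc. KR}, 2006.

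\bibitem[Tho97]{Tho} W. Thomas. Languages, automata, and logic. In
\emph{Handbook of Formal Languages}, vol.~3. Springer, 1997.

\bibitem[VRS91]{VRS} A. Van Gelder, K. A. Ross, J. S. Schlipf. The well-founded
semantics for general logic programs. \emph{J. ACM} 38, 1991.

\bibitem[Wal02]{Wal} I. Walukiewicz. Monadic second-order logic on tree-like
structures. \emph{Theor. Comput. Sci.} 275, 2002.

\end{thebibliography}

\end{document}
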